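# Randomness, Frequency and Teams in Automatic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare three ways of strengthening a learner computed by a finite automaton: learning $m$ out of $n$ languages in parallel, working in a team, and making random choices. We construct an automatic family of finite languages which, for every $\varepsilon>0$, a probabilistic automatic learner learns finitely with probability at least $1-\varepsilon$ and without ever being wrong. No finite team of deterministic automatic learners identifies in the limit even one out of $n$ languages from this family, for any $n$. For automatic families of finite languages, we characterize automatic $(m,n)$-learnability, both finite and in the limit, and prove that it is $\Sigma^0_2$-complete. For arbitrary automatic families we obtain $\Sigma^0_2$-hardness. Finally, we determine the probability hierarchy for automatic learning of automatic families in the limit: probabilities $0<p<q\le 1$ give the same power iff the closed interval $[p,q]$ contains no number $1/k$.

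*Keywords:* Inductive Inference, Automatic Classes, Parallel Learning, Probabilistic Learning.

## 1. Introduction

An *automatic learner* updates its memory and its conjecture by a function whose graph is recognized by a finite automaton [JLS12]. Jain and Kinber [JK16] studied $(m,n)$-learning, in which a learner reads texts for $n$ distinct languages of an automatic family and has to identify at least $m$ of them. For recursive learners they obtained characterizations through characteristic samples and tell-tale sets. They proposed the model as a deterministic alternative to probabilistic learning, and named the characterization of finite $(m,n)$-learning by automata as their main open problem.

The classical deterministic alternative to probability is a team. Pitt [Pit89] proved that, for learning recursive functions in the limit, success probability greater than $1/(k+1)$ can be replaced by a team of $k$ machines, and such a team in turn gives probability $1/k$. This leads to three questions about automatic learners:

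a) can parallel learning, teams, or both together replace randomness?

b) what kind of characterization can automatic $(m,n)$-learnability have?

c) which success probabilities give the same learning power?

The answer to a) is negative in a strong sense. Our probabilistic learner reads one text, makes at most one conjecture, is never wrong, and succeeds with probability at least $1-\varepsilon$. The deterministic side may use any finite number of automata and texts and may change its mind. It needs only one automaton to be right on one text, and it still fails.

We answer b) for families of finite languages. Here automatic $(m,n)$-learnability has a characterization of the form $\exists\forall$, and it is $\Sigma^0_2$-complete, so neither quantifier can be removed. The lower bound applies to automatic families in general. We do not obtain a matching upper bound when infinite languages are allowed.

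We answer c) completely for learning automatic families in the limit. Each interval $(1/(k+1),1/k]$ of Pitt's hierarchy splits into exactly two levels, its interior and its right endpoint.

The following situation underlies our construction. Long words arrive under many different addresses. The last datum names one address and gives a short list of candidates for the word that arrived under it. A probabilistic learner can keep a few hash bits for each address. A deterministic learner must in effect keep a proper colouring of the graph of candidates. We arrange that an affordable colouring exists iff a given Turing machine enters a certain state only finitely often.

Our lower bound starts from the memory-counting argument of [JLS12]. Feeding parallel texts in separate phases is taken from Section 7 of [JK16]. The connection between side information, colourings and hashing goes back to Witsenhausen [Wit76] and Orlitsky [Orl90]. Advantages of randomness are known for function learning with bounded mind changes [WFK84] and with bounded memory [FKS95]. Configuration graphs are used in [BFM23] to prove that regular $k$-colourability of automatic graphs is undecidable. Learnability is also known to be undecidable for classes given by general programs (see, for example, [Car21]). For automatic families, in contrast, the characteristic sample and tell-tale conditions are decidable.

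Sections 2 and 3 contain notation and definitions. In Section 4 we give the characterizations (Theorems 8 and 9). In Section 5 we prove the main result, Theorem 10, which answers a). In Section 6 we combine these results to answer b), and in Section 7 we answer c).

## 2. Preliminaries

We write $N=\{0,1,2,\ldots\}$. The *convolution* of several strings is obtained by writing them on parallel tracks, aligned at the left and padded to equal length. Its positions are called *cells*. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. A family $\mathcal L=(L_\alpha)_{\alpha\in I}$ of subsets of $\Sigma^*$ is *automatic* if $I$ is regular and the relation $x\in L_\alpha$ is automatic. In decision problems, a family is given by the corresponding automata.

**Lemma 1.** [KN95, BG00] *A relation defined by a first-order formula from automatic relations is automatic, and an automaton for it can be computed. In particular, first-order sentences about given automatic relations are decidable.*

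**Lemma 2.** (See [CJSS13, Remark 2.7].) *For every automatic function there is a constant $\kappa$ such that each value is at most $\kappa$ symbols longer than the longest argument.*

We describe automatic functions by their action on a fixed number of tracks. They can copy and compare tracks, move any number of marks by one cell, and add elements of a finite group over marked intervals. They can also perform one step of a one-tape Turing machine, even in many disjoint intervals at once. On ill-formed arguments they take a fixed default value.

A set is $\Sigma^0_2$ if it has a definition $\exists u\,\forall v\,R$ with $R$ decidable. The set of indices of finite r.e. sets is $\Sigma^0_2$-complete under many-one reductions [Soa87].

## 3. Parallel, Team and Probabilistic Learning

The *content* of a sequence over $\Sigma^*\cup\{\#\}$ is the set of its entries other than the pause symbol $\#$. A *text* for $L$ is an infinite sequence with content $L$. We write $T[s]$ for the first $s$ entries of a text $T$. A finite sequence with content $L$ is said to *present* $L$.

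An *automatic $n$-text learner* consists of an initial memory and a total automatic function. In each step, this function maps the memory and one entry from each of $n$ texts to a new memory and $n$ conjectures. A conjecture is either an index in an automatic hypothesis space or the symbol ?. No bound is imposed on the length of the memory.

**Definition 3.** (Based on [Gol67, JK16].) Suppose $0<m\le n$. The following requirements apply to all $n$-tuples of texts for pairwise distinct members of $\mathcal L$.

(a) $\mathcal L$ is $(m,n)$-**AutoTxtEx**-learnable if the conjectures of some automatic $n$-text learner converge to a tuple with at least $m$ correct entries.

(b) $\mathcal L$ is $(m,n)$-**AutoTxtFin**-learnable if some automatic $n$-text learner outputs $(?,\ldots,?)$ for finitely many steps and then forever repeats one tuple of indices with at least $m$ correct entries.

(c) In the variants with the prefix **super**, the final tuple also carries marks on at least $m$ entries, and all marked entries must be correct.

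Without **Auto**, recursive learners and uniformly r.e. hypothesis spaces are allowed. The prefix $(1,1)$ is omitted.

**Definition 4.** A finite team of automatic $n$-text learners *weakly learns* $\mathcal L$ if, for every $n$-tuple of texts for pairwise distinct members of $\mathcal L$, some member of the team converges to a correct index on some text of the tuple.

A learner for any of the four criteria in Definition 3 is a team of size one that weakly learns the family.

**Definition 5.** A *probabilistic automatic learner* is a one-text learner whose automatic update function has one more argument. This is the result of rolling a fair die with finitely many faces, independently in each step. The text does not depend on the rolls.

(a) $\mathbf{Prob}_p$-**AutoTxtEx** is the collection of automatic families for which some such learner, on every text for a member of the family, converges to a correct index with probability at least $p$.

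(b) The learner is a *Las Vegas learner with success $p$* for $\mathcal L$ if the following holds on every text for a member of $\mathcal L$. Every run either outputs ? forever, or outputs ? finitely often and then repeats one correct index. The second case has probability at least $p$.

## 4. Automatic $(m,n)$-learning of Finite Languages

We first show that, for finite languages, automatic learnability depends only on which finite sequences an automaton can keep apart.

**Definition 6.** A *sketch* is a total automatic function $f:\Delta^*\times(\Sigma^*\cup\{\#\})\to\Delta^*$ together with an initial value. We write $f(\sigma)$ for the value reached after reading the finite sequence $\sigma$.

(a) The sketch has *ambiguity at most $k$* on $\mathcal L$ if any collection of sequences with a common length and a common value presents at most $k$ different members of $\mathcal L$.

(b) The sketch is *faithful* on $\mathcal L$ if $L\subseteq L'$ whenever $L,L'\in\mathcal L$, $\sigma$ presents $L$, $\mathrm{content}(\tau)\subseteq L'$, $|\sigma|=|\tau|$ and $f(\sigma)=f(\tau)$.

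**Lemma 7.** *Suppose $\mathcal L$ consists of finite languages and $\mathcal F\subseteq\mathcal L$ is finite. If $\mathcal L-\mathcal F$ has a sketch of ambiguity at most $k$, where $k\ge1$, then so does $\mathcal L$. The same holds for faithful sketches.*

Proof. Let $U=\bigcup\mathcal F$, a finite set. Extend the sketch to record which elements of $U$ have appeared, and whether a word outside $U$ has appeared. Consider sequences with a common length and a common extended value. If no word outside $U$ has appeared, they all have the same content, and both requirements hold trivially. Otherwise none of their contents lies in a member of $\mathcal F$, and the original sketch applies. ∎

The next two proofs use three devices.

*Phases.* Consider a team of automatic $n$-text learners, with their memories convolved into one. For a memory value $\mu$ and $1\le h\le n$, let $f_{\mu,h}$ be the sketch that starts from $\mu$ and updates the memory with data on text $h$ and pauses on all other texts. We build inputs in $n$ consecutive phases. During phase $h$, only text $h$ receives data.

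*Background computation.* An automatic learner can maintain a sketch value for each text and, in unary, the number of steps and the length of the longest datum so far. Call this information a *snapshot*. On another track it can run a total recursive procedure on a copy of a snapshot, at one Turing machine step per input. When the procedure halts, the learner reads the result and restarts it on the current snapshot. Arbitrarily late snapshots are thus processed. Only finitely many input sequences fit a given snapshot, and the procedure can list them.

*Slots.* Suppose a learner repeatedly obtains lists of at most $k$ indices. It keeps $k$ slots, initially containing ?. Given a new list, it clears the slots whose entries are not listed, and puts each listed index that has no slot into a free one. This update is automatic. An index that belongs to all lists from some point on eventually stays in one slot.

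**Theorem 8.** *Suppose $\mathcal L$ is an automatic family of finite languages and $k,n\ge1$. The following are equivalent.*

*(a) Some team of $k$ automatic $n$-text learners weakly learns $\mathcal L$.*

*(b) $\mathcal L$ has a sketch of ambiguity at most $k$.*

*(c) Some team of $k$ automatic one-text learners weakly learns $\mathcal L$.*

*In particular, for $0<m\le n$, both $(m,n)$-**AutoTxtEx**-learnability and $(m,n)$-**superAutoTxtEx**-learnability of $\mathcal L$ are equivalent to the existence of a sketch of ambiguity at most $1$.*

Proof. (a)⇒(b). Suppose (b) fails, and consider any team of size $k$, with initial memory $\mu_0$. For $h=1,\ldots,n$, Lemma 7 gives $k+1$ sequences of equal length with a common value $\mu_h$ under $f_{\mu_{h-1},h}$ that present $k+1$ different members of $\mathcal L$, none of them used for a smaller $h$.

In phase $h$ supply one of these sequences, and after phase $n$ supply only pauses. The conjectures after the last phase do not depend on the choices. On each text the team has at most $k$ limiting conjectures. For each $h$, choose a sequence presenting a language that none of these denotes. The chosen languages are pairwise distinct, and every member fails on every text.

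(b)⇒(c). In the background, compute the length-lexicographically least indices of those members of $\mathcal L$ that are presented by a sequence fitting the snapshot. This is effective by Lemma 1, and there are at most $k$ such indices. Use these lists to maintain $k$ slots, and let member $i$ of the team output slot $i$. As the target is finite, its least index belongs to all sufficiently late lists.

(c)⇒(a). Ignore all texts except the first.

For the last assertion, take $k=1$. Running the learner from (c) on each text and marking every conjecture gives an $(n,n)$-**superAutoTxtEx**-learner. ∎

For finite learning, an *answer* is an $n$-tuple of indices of $\mathcal L$, with marks in the case of superlearning. It is *good* for a tuple of languages if it meets the corresponding correctness requirement of Definition 3. Consider the following condition.

$(*)$ For all pairwise distinct $L_1,\ldots,L_n\in\mathcal L$, there is an answer that is good for all pairwise distinct $L'_1,\ldots,L'_n\in\mathcal L$ satisfying $L_h\subseteq L'_h$ for every $h$.

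For given $m$ and $n$ this is a first-order sentence, so it is decidable.

**Theorem 9.** *Suppose $0<m\le n$ and $\mathcal L$ is an automatic family of finite languages. The following are equivalent.*

*(a) $\mathcal L$ is $(m,n)$-**AutoTxtFin**-learnable.*

*(b) $\mathcal L$ is $(m,n)$-**TxtFin**-learnable and has a faithful sketch.*

*(c) $\mathcal L$ satisfies $(*)$ and has a faithful sketch.*

*The same equivalences hold for superlearning.*

Proof. (a)⇒(b). Let $\mathbf M$ be the learner, with initial memory $\mu_0$, and suppose there is no faithful sketch. For $h=1,\ldots,n$, Lemma 7 gives $\sigma_h,\tau_h,L_h,L'_h$ witnessing that $f_{\mu_{h-1},h}$ is not faithful, with $L_h$ and $L'_h$ different from all languages chosen earlier. Let $\mu_h$ be the common value of $\sigma_h$ and $\tau_h$.

Supply $\sigma_h$ in phase $h$, and only pauses after phase $n$. At some step $s$ after the last phase, $\mathbf M$ outputs its final answer. For each $h$ on which this answer is correct, replace $\sigma_h$ by $\tau_h$, and continue text $h$ after step $s$ to a text for $L'_h$. The new texts are for pairwise distinct languages. On them $\mathbf M$ gives the same answer at step $s$, and now every entry is wrong. This is a contradiction.

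(b)⇒(c). On texts for $L_1,\ldots,L_n$, a finite learner answers after reading finite prefixes. These extend to texts for any supersets $L'_1,\ldots,L'_n$, so its answer is good for all tuples in $(*)$. Translate the conjectures into indices of $\mathcal L$, using an arbitrary index for a conjecture that denotes no member of $\mathcal L$.

(c)⇒(a). Run the sketch on each text. Given a snapshot, let $\mathcal C_h$ consist of the members of $\mathcal L$ that contain the content of some sequence fitting the snapshot on text $h$. In the background, use Lemma 1 to test whether some answer is good for all pairwise distinct tuples in $\mathcal C_1\times\cdots\times\mathcal C_n$. Output the first such answer found, and keep it.

The target tuple always lies in this product, so the answer is good for it. Once every target has been completely presented, faithfulness implies that $\mathcal C_h$ contains only supersets of the $h$-th target. By $(*)$, an answer is then found. ∎

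## 5. Probabilistic versus Deterministic Automatic Learning

In this section $Z$ is a deterministic Turing machine with a single one-way infinite tape and a distinguished *signal state*. Started on the blank tape, it runs forever.

**Theorem 10.** *From $Z$ one can compute an automatic family $\mathcal L_Z$ of finite languages with the following properties.*

*(a) For every rational $0<\varepsilon<1$, the family $\mathcal L_Z$ has a Las Vegas learner with success $1-\varepsilon$. This learner can be computed from $Z$ and $\varepsilon$.*

*(b) If $Z$ signals finitely often, then $\mathcal L_Z$ is **AutoTxtFin**-learnable.*

*(c) If $Z$ signals infinitely often, then no sketch has finite ambiguity on $\mathcal L_Z$. Hence, for every $n$, no finite team of automatic $n$-text learners weakly learns $\mathcal L_Z$.*

We begin with the construction.

*Vertices and links.* A configuration of width $w\ge3$ describes $w$ tape cells, the head position and the state, in the usual way, by a string of length $w$. It is *signalling* if its state is the signal state. Let $\mathrm{next}(c)$ be the successor of $c$. If there is no successor within these $w$ cells, let $\mathrm{next}(c)=c$. Let $c_w$ be the initial configuration of width $w$.

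Call $w$ *live* if $\mathrm{next}^{w-1}(c_w)$ is signalling. In its first $w-1$ steps, $Z$ stays within $w$ cells. So there are infinitely many live widths iff $Z$ signals infinitely often.

A *vertex* of width $w$ is a pair $(u,c)$, where $0\le u<w$ and $c$ is a configuration of width $w$. It is written as $c$ with cell $u+1$ marked. There are two kinds of undirected *links*:

- a *plain* link joins $(u,c)$ and $(u+1,\mathrm{next}(c))$, for $u<w-1$;
- a *twisted* link joins $(w-1,c)$ and $(0,c_w)$, for every signalling $c$.

Since $w\ge3$, no pair of vertices has links of both kinds.

*Shapes, addresses and points.* A *shape* divides the cells of a word into a *header* of $K\ge3$ cells, followed by $r\ge1$ *segments*. Each segment is divided into one or more *blocks*, each of width at least 3. Relative to a shape we define the following objects.

- An *address* consists of one header cell, one cell in each segment (its *mailbox*), and a binary *label* of length $w$ for each block of width $w$. Two addresses are *disjoint* if they differ in the header cell, in the mailbox of every segment and in the label of every block.
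- A *serial number* is a word in $\{0,1,2\}^K$.
- A *point* $x$ assigns to each block a vertex of that block's width. Its restriction to segment $i$ is $x_i$.

We call $x_i$ and $y_i$ *adjacent* if their vertices are equal or linked in every block of the segment, and the number of twisted links among them is odd. In particular, adjacent $x_i$ and $y_i$ are different.

*The languages.* There are two kinds of words. The word $\mathrm{item}(a,x,s)$ records a shape, an address $a$, a point $x$ and a serial number $s$. The word $\mathrm{tag}(a,x,y)$ records a shape, an address and two points that are adjacent in every segment. All components are written on parallel tracks, in the header, segment or block to which they belong.

For each tag and each $0\le t\le r$, define the *key*
$$z=(y_1,\ldots,y_t,x_{t+1},\ldots,x_r).$$
The language $L(a,x,y,t)$ consists of the following words, all of the shape of the tag:

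- the word $\mathrm{tag}(a,x,y)$;
- the $3^K$ words $\mathrm{item}(a,z,s)$;
- all words $\mathrm{item}(a',x',s)$ with $a'$ disjoint from $a$.

Let $\mathcal L_Z$ be the family of these languages. They are finite, and different values of $t$ give different languages. The index of $L(a,x,y,t)$ is the tag with a mark at the end of segment $t$, or at the end of the header if $t=0$. A finite automaton can check links, adjacency, disjointness and equality with the key. So $\mathcal L_Z$ is automatic, effectively in $Z$. We will use the following consequence of the definition.

(P) If an item in $L(a,x,y,t)$ shares its header cell, a mailbox or the label of some block with $a$, then its address is $a$ and its point is the key.

*Fingerprints.* A *scheme* divides each segment into intervals called *pieces*. A piece is *long* if it has more than $K$ cells, and *short* otherwise. The scheme assigns to each piece a value that depends on the part of a point written in that piece. Values of long pieces lie in a fixed finite set, and values of short pieces lie in a fixed finite abelian group. The *fingerprint* of $x_i$ consists of the values of the long pieces of segment $i$ and the sum of the values of its short pieces.

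**Lemma 11.** *Suppose a scheme can be set up from the shape in at most $2^K+K+3$ automatic steps, possibly using the die. Suppose also that, after $K$ automatic steps of work on a stored point, an automatic function yields the values of all pieces, given which pieces are long.*

*Then there is an automatic learner, using the die only for the set-up, that behaves as follows on every text for $L(a,x,y,t)$. It outputs ? until it commits permanently to an index, and any such index is correct. It does commit if $x_i$ and $y_i$ have different fingerprints for each $i\in\{t,t+1\}$ with $1\le i\le r$.*

Proof. The learner starts the set-up on the first word of the text. It stores the tag whenever the tag arrives. If it is idle and reads an item whose header cell $j$ has not been flagged, it carries out the following *job* of $K+2$ steps.

1. In the first step it copies the item, and puts a token on the first cell of the header and of every piece.
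2. In each of the next $K$ steps it works on the stored point and moves all tokens one cell to the right. A token disappears when it leaves its header or piece, so the header token serves as a clock. When the header token is on cell $j$, the positions of all tokens are marked. After these steps, exactly the long pieces retain a token, and the $j$-th cell of each long piece is marked.
3. In the last step it writes the value of each long piece into the $j$-th cell of that piece, on one track. On another track it writes the sum for the short pieces of each segment into the item's mailbox in that segment. It flags header cell $j$ and erases the tokens and temporary marks.

Items arriving during the set-up or during a job are ignored.

At most one job is run for each header cell. The set-up and the jobs for header cells other than that of $a$ therefore occupy at most
$$2^K+K+3+(K-1)(K+2)<3^K$$
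steps, where we use $K\ge3$. Items with address $a$ are read in at least $3^K$ steps. In one of these steps the learner is not occupied in this way, so a job for the header cell of $a$ starts then or has already started. By (P), this job records the fingerprints of the key $z$. Every other job has an address disjoint from $a$, and so writes into other cells.

Eventually the learner is idle, has the tag, and sees that the header cell of $a$ is flagged. It then runs the same job for $x$ and for $y$, with address $a$, on spare tracks. By comparing tracks, it looks for a number $t'\in\{0,\ldots,r\}$ such that

- $t'=0$, or $z_{t'}$ and $x_{t'}$ have different fingerprints; and
- $t'=r$, or $z_{t'+1}$ and $y_{t'+1}$ have different fingerprints.

If there is one, it commits to the index of $L(a,x,y,t')$. The first condition implies $t'\le t$ and the second implies $t'\ge t$, so this index is correct. Under the last hypothesis of the lemma, $t$ itself satisfies both conditions. ∎

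Proof of Theorem 10(a). Choose $b$ with $2^{1-b}\le\varepsilon$. Code the symbols used for writing points by distinct vectors in $\mathbb F_2^e$, for a suitable $e$. The faces of the die are the linear maps $\mathbb F_2^e\to\mathbb F_2^b$.

The set-up first marks all cells of all segments. In each of the next $K$ steps, timed by a token in the header, it erases every second mark of each segment, keeping the first. The remaining marks divide each segment into pieces of $2^K$ cells, except that the last piece may be smaller. Then one token traverses each piece, all simultaneously, writing the current roll of the die into the cell it visits. This takes at most $2^K$ steps, so the whole set-up meets the bound of Lemma 11.

The value of a piece is the sum, over its cells, of the stored linear map applied to the symbol of the point. Within one piece, the maps are independent and uniform. Hence two points that differ in a piece have the same value there with probability $2^{-b}$.

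Each segment has at most one short piece, so its fingerprint determines the values of all its pieces. Since $x_i\ne y_i$, their fingerprints agree with probability at most $2^{-b}$. Lemma 11 needs different fingerprints in at most two segments, so the learner commits with probability at least $1-2^{1-b}$. ∎

Proof of Theorem 10(b). Let $w_0$ be an upper bound on the live widths. The first word of the text shows the shape, and hence which of two cases holds.

Case 1: Some block has width at most $w_0$.

Consider the first such block. It has at most $2^{w_0}$ possible labels. The learner uses one track for each label, and stores there the first item having that label in this block. It also stores the tag. By (P), the track for the label of $a$ eventually holds an item with the key. Comparing the key with $x$ and $y$ gives $t$.

Case 2: Not Case 1.

Now no block has a live width. We apply Lemma 11 with the blocks as pieces.

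In a long block of width $w$, the value of $(u,c)$ is $2$ if $u=w-1$, and $u\bmod2$ otherwise. Linked vertices have different values.

In a short block of width $w$, the value of $(u,c)$ lies in $\mathbb F_2$. It is $1$ iff $\mathrm{next}^{w-1-u}(c)$ is signalling. To compute it, the learner advances a working copy of the point along plain links for $K$ steps, in all blocks at once, stopping in each block when $u=w-1$. As $w\le K$, this suffices. Plain links preserve the value. A twisted link joins a vertex of value $1$ to $(0,c_w)$, which has value $0$ because $w$ is not live.

Let $x_i$ and $y_i$ be adjacent. If they differ in a long block, their values differ there. Otherwise all their twisted links lie in short blocks. There is an odd number of these, so their sums over the short blocks differ. In both cases the fingerprints differ, and the learner commits. ∎

For part (c) we need a density lemma. If $w$ is live, the vertices $(u,\mathrm{next}^u(c_w))$, $0\le u<w$, form a cycle $C$ with exactly one twisted link. Let $X=C^d$, with adjacency as in a segment of $d$ blocks. Put
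$$\rho=\cos^2\frac{\pi}{2w}\le \exp(-2/w^2).$$
The *density* of a subset of a finite set is its relative size. The proof below combines the eigenvalue method for independent sets (see [Lov79]) with the box argument of Erdős [Erd64]. For related estimates on products of odd cycles, see [AK09].

**Lemma 12.** *Suppose $A\subseteq X^r$ has density $\alpha$ and $(\alpha/4)^{2^r}\ge\rho^d$. Then $A$ contains a set $\{x_1,y_1\}\times\cdots\times\{x_r,y_r\}$ in which each $x_i$ is adjacent to $y_i$.*

Proof. Let $P$ be the matrix indexed by $C$ with $1/2$ on the diagonal, $1/4$ on linked pairs and $0$ elsewhere. Obtain $Q$ from $P$ by changing the sign of the two entries for the twisted link.

The vector $(\zeta^u)_{0\le u<w}$ is an eigenvector of $P$ if $\zeta^w=1$, and of $Q$ if $\zeta^w=-1$. In both cases the eigenvalue is $(1+\mathrm{Re}\,\zeta)/2$, and these vectors form a basis. So the symmetric matrix $P^{\otimes d}$ is positive semidefinite and fixes the all-ones vector, while $Q^{\otimes d}$ has norm $\rho^d$.

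Let $R=(P^{\otimes d}-Q^{\otimes d})/2$. This matrix agrees with $P^{\otimes d}$ on adjacent pairs and is zero elsewhere. In particular, it is nonnegative and its row sums are at most 1. If $B\subseteq X$ has density $\beta$, then $1_B^{\top}P^{\otimes d}1_B\ge\beta^2|X|$ and $1_B^{\top}Q^{\otimes d}1_B\le\rho^d|X|$. Thus
$$\frac1{|X|}\sum_{x,y\in B}R(x,y)\ \ge\ \frac{\beta^2-\rho^d}{2}.\tag{1}$$

We now use induction on $r$. For $r=0$ the assertion is that $A$ is nonempty, which holds as $\alpha>0$. For $r\ge1$, let $A_x=\{v\in X^{r-1}:(x,v)\in A\}$. Apply (1) to $B=\{x:(x,v)\in A\}$ and average over $v$. By convexity, and since $\rho^d\le\alpha^2/16$,
$$\frac1{|X|}\sum_{x,y\in X}R(x,y)\,\mathrm{density}(A_x\cap A_y)\ \ge\ \frac{\alpha^2-\rho^d}{2}\ \ge\ \frac{\alpha^2}{4}.$$
The weights $R(x,y)/|X|$ sum to at most 1. So there are adjacent $x_1,y_1$ for which $A_{x_1}\cap A_{y_1}$ has density $\alpha'\ge\alpha^2/4$. Since $(\alpha'/4)^{2^{r-1}}\ge(\alpha/4)^{2^r}\ge\rho^d$, the induction hypothesis applies to this intersection. ∎

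Proof of Theorem 10(c). Let $f$ be a sketch over the alphabet $\Delta$, and let $r\ge1$. We show that its ambiguity exceeds $r$. Put $D=|\Delta|+1$. By Lemma 2 there is a constant $\kappa$ such that, on sequences of $\lambda$ words of length $\ell$, the sketch takes at most $D^{\ell+\kappa(\lambda+1)}$ values.

Choose a live $w$ with $2^w>r\,2^r w^3\ln D$, and let $K=2^w$. Then
$$D^{-rw2^r/K}>\exp(-1/w^2)>\rho.\tag{2}$$
For $d\ge K$, consider the shape with a header of $K$ cells and $r$ segments, each consisting of $d$ blocks of width $w$. Its length is $\ell=K+rdw$. For $1\le j\le K$, let the address $a_j$ have header cell $j$, the $j$-th cell of each segment as mailbox, and the $j$-th binary word of length $w$ as the label of every block. These addresses are pairwise disjoint.

For $\bar z=(z^1,\ldots,z^K)\in(X^r)^K$, let $\sigma(\bar z)$ list the words $\mathrm{item}(a_j,z^j,s)$ for all $j$ and $s$, in a fixed order. Its length $\lambda=K3^K$ does not depend on $d$. There is a set $W\subseteq(X^r)^K$ of density at least $D^{-\ell-\kappa(\lambda+1)}$ on which $f(\sigma(\bar z))$ is constant.

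The set $W$ lies in the product of its $K$ projections. So some projection $W_j\subseteq X^r$ has density
$$\alpha\ \ge\ D^{-(\ell+\kappa(\lambda+1))/K}\ =\ \gamma\, D^{-rwd/K},$$
where $\gamma>0$ does not depend on $d$. By (2), we have $(\alpha/4)^{2^r}\ge\rho^d$ when $d$ is large enough. Fix such a $d$. Lemma 12 gives points $x$ and $y$, adjacent in every segment, such that $W_j$ contains the key of $L(a_j,x,y,t)$ for every $t\in\{0,\ldots,r\}$.

For each $t$, choose $\bar z(t)\in W$ with this key as its $j$-th entry. Let $\tau$ list $\mathrm{tag}(a_j,x,y)$ and all items of the shape whose address is disjoint from $a_j$. Then $\sigma(\bar z(t))\tau$ presents $L(a_j,x,y,t)$. These $r+1$ sequences have the same length and the same value, and they present different languages.

The assertion about teams now follows from Theorem 8. ∎

Taking a machine that signals infinitely often answers question a).

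**Corollary 13.** *There is an automatic family of finite languages that has Las Vegas learners with success arbitrarily close to $1$, but is not weakly learnt by any finite team of automatic $n$-text learners, for any $n$.*

**Remark 14.** Probability 1 is impossible in Corollary 13. Suppose a probabilistic automatic learner learns an automatic family of finite languages in the limit with probability 1. Fixing every roll to the first face turns its memory update into a sketch. Suppose two sequences of equal length and value present different members of the family. Continue both by pauses. With positive probability, all rolls during these sequences show the first face. The two runs then behave identically afterwards, so they cannot both succeed almost surely. Thus the sketch has ambiguity at most 1, and the family is **AutoTxtEx**-learnable by Theorem 8.

## 6. The Complexity of Automatic $(m,n)$-learnability

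**Theorem 15.** *Suppose $0<m\le n$. For automatic families of finite languages, each of the following properties is $\Sigma^0_2$-complete:*

*(a) $(m,n)$-**AutoTxtFin**-learnability, and its **super** variant;*

*(b) $(m,n)$-**AutoTxtEx**-learnability, and its **super** variant;*

*(c) being weakly learnt by some finite team of automatic $n$-text learners.*

*Hardness persists if the family is given together with a Las Vegas learner with success $1-\varepsilon$, for any fixed $\varepsilon>0$.*

Proof. By Lemma 1, one can decide whether all languages of an automatic family are finite, and whether a given automaton defines a sketch. Given a sketch and finitely many sequences, one can also decide whether they violate faithfulness or the bound $k$ on ambiguity. So the existence of a faithful sketch is $\Sigma^0_2$. The same holds for a sketch of ambiguity at most 1, and for a sketch of some finite ambiguity. Since $(*)$ is decidable, Theorems 8 and 9 give the upper bounds.

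Given an index of an r.e. set, construct a machine $Z$ that runs forever, enumerates the set, and signals once for each new element. If the set is finite, run the learner of Theorem 10(b) on each of $n$ texts and wait for all $n$ conjectures. This is an $(n,n)$-**superAutoTxtFin**-learner, so $\mathcal L_Z$ has all the listed properties. If the set is infinite, it has none of them, by Theorem 10(c). Theorem 10(a) supplies the Las Vegas learner in both cases. ∎

**Corollary 16.** *For arbitrary automatic families, each property in Theorem 15 is $\Sigma^0_2$-hard, and hence neither r.e. nor co-r.e.*

Thus these properties cannot be characterized by a first-order condition, such as the existence of characteristic samples or tell-tale sets. Nor can they be characterized by the existence, or by the absence, of auxiliary automatic relations satisfying a first-order condition.

The next corollary shows that removing randomness can be very expensive even when it is possible. The *size* of a learner or a family is the length of its description by automata, including any initial memory.

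**Corollary 17.** *No function $g$ that is recursive in the halting problem has the following property: whenever an **AutoTxtFin**-learnable automatic family and a Las Vegas learner for it with success $1/2$ have total size $s$, the family has an **AutoTxtEx**-learner of size at most $g(s)$.*

Proof. Suppose $g$ exists. Given $Z$, compute the total size $s$ of $\mathcal L_Z$ and its Las Vegas learner. With the halting problem as an oracle, compute $g(s)$. Then use the oracle to test whether the memory update of some automatic one-text learner of size at most $g(s)$ has ambiguity at most 1 on $\mathcal L_Z$.

The memory update of every **AutoTxtEx**-learner for $\mathcal L_Z$ has this property, as one sees by appending pauses. So, by Theorem 10, the test succeeds iff $Z$ signals finitely often. This decides a $\Sigma^0_2$-complete set relative to the halting problem, which is impossible. ∎

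## 7. $\mathbf{Prob}_p$-AutoTxtEx-learning

**Theorem 18.** *Suppose $0<p<q\le1$. Then $\mathbf{Prob}_p$-**AutoTxtEx** $=$ $\mathbf{Prob}_q$-**AutoTxtEx** iff there is no positive integer $k$ with $p\le1/k\le q$.*

For the separations, take new letters $a_1,\ldots,a_{k-1}$. Let $\mathcal G_k$ be the automatic family of the languages
$$\{a_i^{\,j}: 1\le i<k,\ j\in N,\ 1\le j\le n_i\},\qquad n_1,\ldots,n_{k-1}\in N\cup\{\infty\}.$$

This family belongs to $\mathbf{Prob}_{1/k}$-**AutoTxtEx**. The learner guesses uniformly the number $h\in\{0,\ldots,k-1\}$ of infinite parameters, and stores the longest word seen for each letter. It conjectures $\infty$ for the $h$ letters with the longest stored words, breaking ties in a fixed order. For the other letters it conjectures the stored lengths. If $h$ is right, it converges to a correct index.

The next lemma is an iterated form of the locking sequence argument of [BB75]. Such chains also appear in the study of list identification [CPT25].

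**Lemma 19.** *Suppose numbers $\omega(\tau,G)\ge0$ are given for all nonempty finite sequences $\tau$ and all $G\in\mathcal G_k$, with $\sum_G\omega(\tau,G)\le1$ for each $\tau$. Then some text $T$ for some $G\in\mathcal G_k$ satisfies $\liminf_s\omega(T[s],G)\le1/k$.*

Proof. Suppose not. The set $S(\tau)=\{G:\omega(\tau,G)>1/k\}$ has fewer than $k$ members, and along every text for $G$ it contains $G$ from some point on.

Every sequence with content in $G$ then has a nonempty extension $\tau$, also with content in $G$, that *locks* $G$. This means that $G\in S(\tau')$ for all $\tau'\supseteq\tau$ with content in $G$. Otherwise, alternating bad extensions with an enumeration of $G$ would give a text on which $G$ is missing from $S$ infinitely often.

Let $G_0$ have all parameters infinite, and let $\tau_0$ lock $G_0$. For $i=1,\ldots,k-1$, obtain $G_i$ from $G_{i-1}$ by making $n_i$ finite but large enough that $\mathrm{content}(\tau_{i-1})\subseteq G_i$. Let $\tau_i$ extend $\tau_{i-1}$ and lock $G_i$. Then $S(\tau_{k-1})$ contains the $k$ distinct languages $G_0,\ldots,G_{k-1}$, a contradiction. ∎

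Proof of Theorem 18. The class for $q$ is clearly contained in the class for $p$.

Case 1: $1/(k+1)<p<q<1/k$ for some $k$.

Take a learner with success probability at least $p$. By Lemma 1, we may assume that it conjectures only length-lexicographically least indices. Run $\nu$ independent copies on the same text. By Chebyshev's inequality, we can choose $\nu$, independently of the text, so that with probability at least $kq$ more than $\nu/(k+1)$ copies converge to the least correct index.

In each step, list the indices conjectured by more than $\nu/(k+1)$ copies. There are at most $k$ of them. Maintain $k$ slots as in Section 4, and output the entry of one slot, chosen uniformly and independently in the first step. This learner is automatic and succeeds with probability at least $q$.

Case 2: $p\le1/k<q$ for some $k$.

The family $\mathcal G_k$ is learnable with probability $p$. Suppose it is learnable with probability $q$. Let $\omega(\tau,G)$ be the probability that the conjecture after $\tau$ denotes $G$. On every text for $G$, the lower limit of these probabilities is at least $q>1/k$. This contradicts Lemma 19.

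Case 3: $p<q=1/k$ for some $k$.

Let $\mathcal L$ be the family from Corollary 13, and consider the automatic family
$$\mathcal H=\{L\cup G:L\in\mathcal L,\ G\in\mathcal G_k\}.$$
Run a Las Vegas learner on the words over the alphabet of $\mathcal L$. Independently, run the learner for $\mathcal G_k$ on the remaining words. Together they succeed with probability at least $(1-\varepsilon)/k$, which is at least $p$ for small $\varepsilon$.

Suppose a probabilistic automatic learner $\mathbf M$ learns $\mathcal H$ with probability at least $1/k$. Fixing every roll to the first face gives a sketch. By Theorem 10(c), there are sequences $\sigma_1,\sigma_2$ of equal length and value that present different $L_1,L_2\in\mathcal L$. Let $E$ be the event that the first $|\sigma_1|$ rolls all show the first face, and let $\delta=\Pr(E)>0$.

For $i=1,2$ and nonempty $\tau$, let $\omega_i(\tau,G)$ be the probability that the conjecture of $\mathbf M$ after $\sigma_i\tau$ denotes $L_i\cup G$. Use the same rolls for both values of $i$. On $E$ the two conjectures coincide, so they are counted for at most one pair $(i,G)$. Therefore
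$$\sum_G\bigl(\omega_1(\tau,G)+\omega_2(\tau,G)\bigr)\le2(1-\delta)+\delta=2-\delta.$$
So Lemma 19 applies to $\omega=(\omega_1+\omega_2)/(2-\delta)$. But for every text $T$ for any $G\in\mathcal G_k$, the sequence $\sigma_iT$ is a text for $L_i\cup G$. Hence
$$\liminf_s\omega(T[s],G)\ge\frac{2}{k(2-\delta)}>\frac1k,$$
a contradiction. ∎

## 8. Conclusion

For automatic learners, neither frequency nor teams can replace randomness, even when they are combined. On families of finite languages, deterministic automatic $(m,n)$-learnability is characterized by sketches and is $\Sigma^0_2$-complete. When randomness can be removed, the resulting growth in size has no bound recursive in the halting problem.

Two questions about families with infinite languages remain open. The first is the exact complexity of automatic $(m,n)$-learnability. Our upper bound uses the fact that a finite target is completely presented after finitely many steps. The second is whether $\mathbf{Prob}_1$-**AutoTxtEx** equals **AutoTxtEx**, as it does for families of finite languages by Remark 14.
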